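# Maintaining Node Weighted Steiner Trees, Steiner Forests and Connected Dominating Sets with Small Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Khuller approximated node weighted Steiner trees within a factor approaching $1.35\ln k$, and Steiner forests within $1.6103\ln k$, where $k$ is the number of terminals. We study the fully dynamic versions of these problems. The graph is fixed, and terminals (or terminal pairs) are inserted and deleted. The solution is a union of minimum weight paths, and the *recourse* is the number of paths added or removed.

For every fixed $\epsilon>0$ we maintain a Steiner tree or forest within a factor $(1+\epsilon)\ln k+O_\epsilon(1)$ of the current optimum. The algorithm is deterministic and takes polynomial time per update. Its amortized recourse is $O_\epsilon(\log\bar k)$, where $\bar k$ is the largest number of demands ever present together. The leading constant of the factor is optimal unless P = NP. The recourse is also optimal: on suitable graphs of quasi-polynomial size, every deterministic algorithm with factor $O(\log k)$ needs amortized recourse $\Omega(\log k)$. More generally, the best deterministic amortized recourse for factor $O(\beta\log k)$, $\beta\ge2$, is $\Theta(1+\log k/\log\beta)$.

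The same method maintains a weighted connected dominating set under edge insertions and deletions. For maximum degree $\Delta$ and weights in $[1,W]$, the factor is $(2+\epsilon)\ln\Delta+O_\epsilon(1)$, and $m$ updates to an $n$-vertex graph change $O_\epsilon((n+m)\log^2(\Delta W))$ vertices.

## 1. Introduction

In the node weighted Steiner tree problem we are given a graph $G=(V,E)$ with weights on its vertices, and $k$ terminals. We seek a connected subgraph of least weight that contains the terminals. In the Steiner forest problem we are given $k$ pairs, and each pair has to be connected. Both problems contain set cover, so a factor of $(1-\epsilon)\ln k$ is NP-hard to achieve [4].

Klein and Ravi [13] obtained the factor $2\ln k$ by repeatedly contracting a spider of best ratio. Guha and Khuller [6] used larger structures to approach $1.35\ln k$ for trees and $1.35\ln n$ for weighted connected dominating sets. They also obtained $1.6103\ln k$ for 0-1 proper functions, which include forests.

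These algorithms need all the demands in advance. If demands arrive online and purchases are final, the best known factor is $O(\log k\log n)$, and this is essentially tight (Borst, Eliáš and Venzin [3], following Naor, Panigrahi and Singh [17]). Koutsoutis, Lerner, Levin and Yu [14] recently obtained $O(\log n)$ when the arrival order is random. None of these algorithms handles departures.

The usual remedy, proposed by Imase and Waxman [12], is to allow a few changes per update. It is well understood for two special cases of our problem.

* For edge weighted trees, a constant factor can be maintained with constant amortized recourse, under insertions (Gu, Gupta and Kumar [5]) and also under deletions (Gupta and Kumar [8]). Long, Mahabadi, Sarkar and Tarnawski [16] treat edge weighted forests under insertions.
* For set cover, a factor $O(\log k)$ can be maintained with a constant amortized number of set changes (Gupta, Krishnaswamy, Kumar and Panigrahi [7]). Solomon and Uzrad [18] maintain the factor $(1+\epsilon)\ln k$.

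We know of no earlier result of this kind for node weighted Steiner trees or forests. We show that they can be maintained with the best leading constant possible for a polynomial time algorithm, even one that sees all the demands in advance.

Our main tool is a local search, described in Section 3. The greedy algorithm charges each merge the ratio of the spider that made it. We store this number as the *level* of the merge, and minimize roughly the sum of the logarithms of the levels. Every change lowers this sum by a constant, which bounds the recourse. Averaging the conditions for a local optimum over all scales then gives the factor $(1+\epsilon)\ln k$. Local search with a modified objective was used for static Steiner trees by Traub and Zenklusen [19], and for static set cover by Gupta, Lee and Li [9]. Logarithmic potentials were used to bound recourse in [5] and by Gupta and Levin [10].

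Section 4 treats trees. The factor is $(1+\epsilon)\ln k+O(\epsilon^{-1}\log(2/\epsilon))$ and the amortized recourse is $O(\epsilon^{-2}\log\bar k)$. Neither depends on the size of the graph or on the range of the weights. As in [8, 15], we retain deleted terminals of high degree.

Section 5 treats forests, with the same recourse and an additive constant exponential in a polynomial of $1/\epsilon$. We group the pairs by distance, as Berman and Coulston [2] did, but our groups are very wide and they share their spiders. Inserting all the demands gives static algorithms that improve the tree and forest bounds of [6] for large $k$. We do not treat general proper functions.

Section 6 treats weighted connected dominating sets in a changing graph. Our factor $(2+\epsilon)\ln\Delta+O_\epsilon(1)$ nearly equals the static factor $2\ln\Delta+O(1)$ of Zhou et al. [20]. We do not claim that it is optimal. Hjuler, Italiano, Parotsidis and Saulpic [11] gave a dynamic $O(\log n)$ approximation for the unweighted case.

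Appendix A proves the lower bound on recourse, by a counting argument of Bentley and Saxe [1]. It does not conflict with [7], where the edges that attach elements to sets are not counted. All our recourse bounds are amortized.

## 2. Preliminaries

Until Section 6, the graph $G$ is fixed and connected, and has nonnegative weights $w$ on its vertices. A *demand* is a terminal in the tree problem, and a pair of distinct vertices in the forest problem. We start with no demands, and each update inserts or deletes one. Nothing is required of a tree with fewer than two terminals.

We write $k$ for the current number of demands and $OPT$ for the current optimum. The number $\bar k\ge 2$ is an upper bound on $k$ over the whole sequence. The algorithm need not know it.

**Definition 1:** A *segment* is a path of minimum weight between its two ends. A *solution* is a multiset of segments whose union satisfies the demands. Its weight is the total weight of the vertices in the union.

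**Definition 2:** An algorithm has *amortized recourse* $r$ if, for every $m$, it adds or removes at most $rm$ segments during the first $m$ updates.

One has to count paths rather than vertices, since a single new terminal may need a long path. With edge weights, this is the customary count of edges in the metric closure.

We assume that all weights are positive. To arrange this, scale them to integers and raise the zero weights to a sufficiently small number of polynomial bit length. Segments for the new weights are segments for the old ones, and the approximation factor grows by at most 1.

We use three parameters: $0<\delta\le\frac12$, $\gamma>0$, and an integer $q\ge2$. Put
$$\lambda=1+\frac{\ln(1/\delta)}{\delta},\qquad \kappa=e^{\gamma}\cdot\frac{1+\delta}{1-\delta}\cdot\frac{q}{q-1}.$$
In the *fine setting*, $\delta$ is a small constant multiple of $\epsilon$, $\gamma=\delta$ and $q=1+\lceil1/\delta\rceil$. Then $\kappa=1+O(\delta)$. In the *coarse setting*, $\delta=\frac12$, $q=2$ and $\gamma=\lceil\ln\beta\rceil$ for a given $\beta\ge2$. Then $\kappa=O(\beta)$.

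## 3. Local Search with Spiders

Let $H$ be a multigraph, whose edges we call *links*. Each link $f$ has a *center* $v\in V$, a *length* $\ell(f)\ge0$, and a *price* $p(f)$ with
$$0<p(f)\le \ell(f)+w(v).$$
One may buy $f$ on its own for its price. Alternatively, one may pay for its length and share the weight of its center with other links.

**Definition 3:** A *spider* is a nonempty set $S$ of links with a common center $v_S$, together with a *radius* $\rho_S>0$, such that every link of $S$ has length at most $\delta\rho_S$. Its *level* is $\tau_S=\max\{\rho_S,\ w(v_S)/|S|\}$.

**Definition 4:** A *state* is a spanning forest of $H$ (a maximal acyclic set of links), in which each link either is *single* or belongs to exactly one spider. The level $\tau(e)$ of a link $e$ is its price if it is single, and the level of its spider otherwise.

Several spiders may have the same center. The *cost* of a state is the sum of the prices of the single links, the lengths of the other links, and the weights $w(v_S)$. Since $w(v_S)\le|S|\tau_S$,
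$$\text{cost}\le(1+\delta)\sum_e\tau(e).\tag{1}$$
The *potential* of a state is
$$\Psi=\sum_{e\text{ single}}\ln p(e)+\sum_{S}\Big(\frac{w(v_S)}{\tau_S}+|S|\ln\tau_S\Big).$$
When a spider loses links it keeps its radius, so its level may rise. A spider with no links disappears.

**Lemma 3.1:** Removing a set $A'$ of links lowers $\Psi$ by at least $\sum_{e\in A'}\ln\tau(e)$, where the levels are taken before the removal.

*Proof:* This is clear for single links, and for a spider that disappears. The term of a spider $S$ is the minimum of $w(v_S)/\tau+|S|\ln\tau$ over $\tau\ge\rho_S$. For a spider that survives, bound the new minimum by the value at the old level. □

**Definition 5:** A *move* removes a set $A'$ of links from the state and adds a nonempty set $A$ of the same size, so that a spanning forest results. A removed link may be added again. There are two kinds of move.

* In a *single move*, $A'=\{e\}$, and $A=\{f\}$ is added as a single link. The *gain* is $\ln(\tau(e)/p(f))$.
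* In a *spider move*, $A$ is added as a new spider with some center $v$ and radius $\rho$. The *gain* is $\sum_{e\in A'}\ln(\tau(e)/\rho)-w(v)/\rho$.

A state is *stable* if no move has gain greater than $\gamma|A|$.

By Lemma 3.1, a move lowers $\Psi$ by at least its gain.

**Lemma 3.2:** In polynomial time we can either find a move of gain at least $\gamma|A|/2$, or conclude that the state is stable.

*Proof:* Single moves can be enumerated. For a spider move with given $A$ and $A'$, the best radius is $\max\{\max_{f\in A}\ell(f)/\delta,\ w(v)/|A|\}$. So it suffices to try polynomially many pairs $(v,\rho)$.

For each pair, give weight $\ln\tau(e)$ to the links of the state. Add copies of all links with center $v$ and length at most $\delta\rho$, each with weight $\ln\rho+3\gamma/4$. A minimum spanning forest gives the move that maximizes the gain minus $3\gamma|A|/4$, and we accept the move if this quantity is positive. Rounding each logarithm to within $\gamma/8$ changes a gain by at most $\gamma|A|/4$. Hence an accepted move has gain at least $\gamma|A|/2$, and some move is accepted if the state is not stable. □

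Fix a state and $\sigma\ge0$. For a set $L$ of links, let $r_\sigma(L)$ be the rank of $L$ in the graphic matroid of $H$ after contracting the links of the state that have level at most $\sigma$. In words, it is the number of further merges that $L$ makes. It is subadditive in $L$, and at most $|L|$.

The next lemma is the source of the leading constant.

**Lemma 3.3:** In a stable state the following hold.

(a) For every link $f$, we have $r_\sigma(\{f\})=0$ whenever $\sigma\ge e^\gamma p(f)$.

(b) For every set $L$ of $m\ge1$ links with a common center $v$,
$$\int_0^\infty r_\sigma(L)\,d\sigma\le\frac{e^\gamma}{1-\delta}\Big(\big(1+\ln\tfrac m\delta\big)\,w(v)+\lambda\,\ell(L)\Big).$$

*Proof:* (a) Every link on the path of the state between the ends of $f$ can be exchanged for $f$. By stability it has level at most $e^\gamma p(f)$.

(b) Write $w=w(v)$. For $\rho>0$, let $L_\rho$ be the set of links of $L$ with length at most $\delta\rho$. Give weight $\ln\tau(e)$ to the links of the state, and add copies of the links of $L_\rho$ with weight $\ln\rho+\gamma$.

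Compare a minimum spanning forest with the state. By Kruskal's rule, the number of links of weight greater than $\ln\sigma$ falls by $r_\sigma(L_\rho)$ if $\sigma\ge e^\gamma\rho$, and is unchanged otherwise. The total saving is therefore $\int_{e^\gamma\rho}^\infty r_\sigma(L_\rho)\,d\sigma/\sigma$. If the two forests differ, they differ by a spider move whose gain is the saving plus $\gamma|A|$ minus $w/\rho$. So stability gives
$$\int_{e^\gamma\rho}^\infty r_\sigma(L_\rho)\frac{d\sigma}\sigma\le\frac w\rho .$$
Since $r_\sigma(L)\le r_\sigma(L_\rho)+|L\setminus L_\rho|$, it follows that
$$\int_{e^\gamma\rho}^{e^\gamma\rho/\delta} r_\sigma(L)\frac{d\sigma}\sigma\le\frac w\rho+|L\setminus L_\rho|\ln\frac1\delta .$$

Integrate this over $\rho\in[\delta w/m,\ w]$. We have $\int_0^\infty|L\setminus L_\rho|\,d\rho=\ell(L)/\delta$, so the right side gives at most $w\ln(m/\delta)+(\lambda-1)\ell(L)$. On the left, each $\sigma\in[e^\gamma w/m,\ e^\gamma w]$ is counted for all $\rho\in[\delta e^{-\gamma}\sigma,\ e^{-\gamma}\sigma]$. This interval lies within the range of integration and has length $(1-\delta)e^{-\gamma}\sigma$. Therefore
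$$\int_{e^\gamma w/m}^{e^\gamma w}r_\sigma(L)\,d\sigma\le\frac{e^\gamma}{1-\delta}\Big(w\ln\frac m\delta+(\lambda-1)\ell(L)\Big).$$

The values $\sigma<e^\gamma w/m$ contribute at most $e^\gamma w$, since $r_\sigma(L)\le m$. By (a), a link $f\in L$ contributes nothing once $\sigma\ge e^\gamma(w+\ell(f))$. So the values $\sigma>e^\gamma w$ contribute at most $e^\gamma\ell(L)$. Adding the three parts proves the lemma. □

## 4. Algorithm for Node Weighted Steiner Trees

We describe the algorithm in a form that will also serve for forests.

Each inserted terminal receives a new *token*, located at that vertex. The token is *live* until the terminal is deleted, and then becomes a *ghost*. For distinct tokens $s,t$, let $D(s,t)$ be the least weight of a path between their locations, counting both ends. This is a metric on the tokens. For a vertex $v$, let $d(s,v)$ be the least weight of a path from the location of $s$ to $v$, not counting $v$.

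The tokens are divided into *classes*. Class $j$ has a *cap* $R_j$, and carries the metric $D_j=\min\{D,R_j\}$. For trees there is one class, and its cap exceeds $w(V)$.

The nodes of $H$ are the tokens present. For distinct tokens $s,t$ of class $j$ and each $v\in V$, there is a link between $s$ and $t$ with center $v$, length $d(s,v)+d(t,v)$ and price $D_j(s,t)$. Thus a state consists of one spanning tree for each class.

A link in a spider is realized by two segments, from the locations of its ends to its center. A single link is realized by one segment between the locations of its ends. For trees, these segments form a solution whose weight is at most the cost of the state.

**Dynamic Steiner Algorithm**

**Step 1.** On an insertion, join each new token by a single link to the nearest token of its class, live or ghost, if there is one. On a deletion, turn the tokens concerned into ghosts.

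Repeat the following steps until neither applies.

**Step 2.** If a ghost $x$ has degree $h\le q$ in the state, *erase* it as follows. Let $y_1,\dots,y_h$ be its neighbors, in nondecreasing order of the levels of the links to them. Remove $x$ and its links, and add single links $y_1y_i$ for $2\le i\le h$.

**Step 3.** If Lemma 3.2 finds a move, make it.

**Theorem 4.1:** Let $0<\epsilon\le1$. In the fine setting, the algorithm maintains a node weighted Steiner tree within a factor $(1+\epsilon)\ln k+O(\epsilon^{-1}\log(2/\epsilon))$ of the optimum. It takes polynomial time per update and has amortized recourse $O(\epsilon^{-2}\log\bar k)$.

If $G$ has maximum degree $\Delta\ge2$, a variant has factor $(1+\epsilon)\ln\Delta+O(\epsilon^{-1}\log(2/\epsilon))$ and amortized recourse $O(\epsilon^{-2}\log(\Delta/\epsilon))$.

The running time is easy to check. Levels have polynomial bit length, and $w(v_S)/\tau_S\le|S|$, so $|\Psi|$ is polynomially bounded. Each move lowers $\Psi$ by at least $\gamma/2$, and each erasure removes a token. Hence an update takes polynomially many steps. It ends in a stable state in which every ghost has degree greater than $q$.

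### 4.1. Proof of Approximation Factor

**Lemma 4.2:** At the end of an update there are at most as many ghosts as live tokens. Moreover, let $F\subseteq V$, and let $L_0$ and $L_v$ ($v\in F$) be sets of links that together connect the live tokens of each class. Suppose that the links of $L_v$ have center $v$, and that $|L_v|\le m$, where $m\ge1$. Then the cost of the state is at most
$$\kappa\Big(\big(1+\ln\tfrac m\delta\big)w(F)+\lambda\Big(p(L_0)+\sum_{v\in F}\ell(L_v)\Big)\Big).$$

*Proof:* Fix $\sigma\ge0$ and a nonempty class. Removing the links of level greater than $\sigma$ splits the tree of the class into $n_1$ pieces that contain a live token and $n_0$ pieces that do not. A piece of the second kind is a subtree all of whose nodes have degree greater than $q$. So at least $q+1$ removed links are attached to it.

If $n_0>0$, counting degrees in the tree of pieces gives $(q+1)n_0+n_1\le2(n_0+n_1-1)$, that is, $(q-1)n_0\le n_1-2$. Taking $\sigma=0$ proves the first claim. In all cases, the number of removed links is
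$$n_0+n_1-1\le\frac q{q-1}(n_1-1).$$

The given links make at least $n_1-1$ merges in this class. Summing over the classes, the number of links of level greater than $\sigma$ is at most
$$\frac q{q-1}\Big(\sum_{f\in L_0}r_\sigma(\{f\})+\sum_{v\in F}r_\sigma(L_v)\Big).$$
The integral of that number over $\sigma$ is $\sum_e\tau(e)$. Now apply Lemma 3.3 and (1). □

**Lemma 4.3:** Let $T$ be a tree in $G$ that contains the locations of $h\ge1$ tokens of one class. These tokens can be connected by $h-1$ links, with centers in $T$ and total length at most $2w(T)$. If the locations are distinct, each vertex is the center of at most $\Delta$ of these links.

*Proof:* Root $T$, hang each token from its location as a leaf, and list the tokens in depth first order. Link each two consecutive tokens, with their lowest common ancestor as the center.

The length of such a link is at most the total weight of the vertices of $T$ that are ancestors of exactly one of its two ends. The tokens below a vertex are consecutive in the list, so each vertex is counted at most twice in all.

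A vertex with $c\ge1$ children that lead to tokens is the center of $c-1$ links. If the locations are distinct, then $c\le\Delta+1$. □

Apply Lemma 4.3 to an optimal tree, and use the resulting links in Lemma 4.2. The cost of the state is at most
$$\kappa\Big(1+\ln\frac{\min\{k,\Delta\}}\delta+2\lambda\Big)OPT.$$
This gives both approximation factors in Theorem 4.1.

### 4.2. Proof of Recourse Bound

An insertion raises $\Psi$ by the logarithm of a distance, which may be arbitrarily large. We show that erasures return almost all of this amount. For sequences in which all insertions come first, a bound of this type appears in [5].

**Lemma 4.4:** Consider a metric space of diameter at most $R$. A set $Y$ starts empty, undergoes insertions and removals of $M$ distinct points, and ends empty. Let $a(x)$ be the distance from $x$ to the other points of $Y$ when $x$ is inserted. Let $b(x)$ be this distance when $x$ is removed. In both cases use $R$ if there is no other point. Then
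$$\sum_x\ln a(x)-\sum_x\ln b(x)\le(1+\ln2)M.$$

*Proof:* Fix $u\in(0,R]$. Let $P(Y)$ be the maximum of $\sum_{y\in Y}z_y$ over numbers $z_y\in[0,u]$, subject to the following condition: whenever $z_y$ and $z_{y'}$ are both positive and $y\neq y'$, their sum is at most the distance between $y$ and $y'$.

Inserting $x$ never lowers $P$. If $a(x)\ge2u$ it raises $P$ by at least $u$, since we may set $z_x=u$.

Removing $x$ lowers $P$ by at most $\min\{u,b(x)\}$. To see this, take optimal numbers $z$. If $z_x\le b(x)$, discard $z_x$. Otherwise $b(x)<u\le R$, so some $y\in Y$ lies at distance $b(x)$ from $x$, and the condition forces $z_y=0$. Discard $z_x$ and set $z_y=z_x-b(x)$. The triangle inequality shows that the condition still holds.

Since $P$ starts and ends at zero,
$$|\{x:a(x)\ge2u\}|\le\sum_x\min\{1,\ b(x)/u\}.$$
Integrate against $du/u$ over $[u_0,R]$, where $u_0>0$ is smaller than every $a(x)/2$ and every $b(x)$. The left side gives $\sum_x\ln(a(x)/2u_0)$. The right side gives at most $\sum_x(\ln(b(x)/u_0)+1)$. □

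**Lemma 4.5:** Suppose that $p(e)\le B\,\tau(e)$ for every link of the state at all times, where $B\ge2$. If $M$ tokens have been inserted, the number of links added or removed so far is $O\big(qM(1+\gamma^{-1}\log B)\big)$.

*Proof:* For the analysis, extend the run by repeatedly erasing a token of degree at most one, live or not, until none remains. Removing links only raises the other levels, so the hypothesis continues to hold. The potential now starts and ends at zero. Define $a(x)$ and $b(x)$ as in Lemma 4.4, within the class $j$ of $x$, using $D_j$ and $R_j$.

Inserting $x$ into a nonempty class raises $\Psi$ by $\ln a(x)$.

Consider the erasure of $x$, with links of levels $\tau_1\le\dots\le\tau_h$, where $1\le h\le q$. Each new link has price
$$D_j(y_1,y_i)\le D_j(y_1,x)+D_j(x,y_i)\le2B\tau_i .$$
Also $b(x)\le D_j(x,y_1)\le B\tau_1$. By Lemma 3.1, the change in $\Psi$ is at most
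$$\sum_{i=2}^h\ln(2B\tau_i)-\sum_{i=1}^h\ln\tau_i\le q\ln(2B)-\ln b(x).$$

An insertion into an empty class, or an erasure that empties a class, leaves $\Psi$ unchanged. These two events occur equally often in each class, so their terms $\ln R_j$ in Lemma 4.4 cancel. By that lemma, insertions and erasures raise $\Psi$ by at most $M(q\ln(2B)+2)$ in total.

Moves lower $\Psi$ by at least $\gamma/2$ for each link they add. So they add at most $2M(q\ln(2B)+2)/\gamma$ links. Insertions and erasures add at most $qM$ more, and every removed link was added earlier. □

*Proof:* (Of Theorem 4.1) Only the recourse remains. There are at most $2\bar k$ live tokens, even when each demand has two. By Lemma 4.2, at most $4\bar k$ tokens are ever present together. So a link $e$ of a spider $S$ satisfies
$$p(e)\le\ell(e)+w(v_S)\le(\delta+|S|)\,\tau(e)\le4\bar k\,\tau(e).$$
Single links have $p(e)=\tau(e)$. Apply Lemma 4.5 with $B=4\bar k$, and recall that a link is realized by at most two segments.

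For the variant, allow only spiders of radius at least $\delta w(v)/\Delta$. This adds one candidate radius per center in Lemma 3.2. For $m\le\Delta$, the proof of Lemma 3.3(b) uses only such spiders. We may now take $B=1+\Delta/\delta$. □

## 5. Steiner Forests

Fix an integer $K\ge2$. An inserted pair receives two new tokens $s,t$. Both are put in the class $j\in\mathbb Z$ for which
$$K^{j-1}\le D(s,t)<K^j,$$
and the cap of this class is $R_j=K^j$. We run the Dynamic Steiner Algorithm unchanged. Note that one spider may contain links from many classes. This is why the weight of a center is not paid separately for each class.

Only the realization differs. Call a single link of class $j$ *void* if its price is $R_j$, and call all other links *real*. Void links are not realized. Instead, each class keeps a set of *patches*. A patch is a current pair of the class, realized by one segment between its two vertices. We maintain the following invariant.

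> In each class, the real links and the patches form a forest on the tokens, and this forest connects every current pair of the class.

**Lemma 5.1:** The invariant can be maintained with $O(1)$ changes of patches for each change of a link and for each update. The resulting segments form a solution whose weight is at most the cost of the state.

*Proof:* In each step, perform the removals of links before the additions, so that the links always form a forest.

Adding a real link closes at most one cycle. This cycle contains a patch, which we remove. Removing a real link, or deleting a pair that is a patch, splits one tree in two. If some current pair is now separated, we make it a patch, and this reunites the two parts. A new pair becomes a patch if it is not already connected.

The invariant gives feasibility. In class $j$, the real and void links form a spanning tree, while the real links and the patches form a forest. So there are at most as many patches as void links. Each patch weighs less than $R_j$, which is the price of a void link. □

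**Theorem 5.2:** A node weighted Steiner forest can be maintained deterministically, in polynomial time per update, with either of the following guarantees.

(a) For $0<\epsilon\le1$: factor $(1+\epsilon)\ln k+C(\epsilon)$ and amortized recourse $O(\epsilon^{-2}\log\bar k)$. Here $C(\epsilon)=\exp(O(\epsilon^{-2}\log(2/\epsilon)))$.

(b) For $\beta\ge2$: factor $O(\beta\log 2k)$ and amortized recourse $O(1+\log\bar k/\log\beta)$.

Guarantee (b) also holds for trees.

*Proof:* We use the fine setting for (a) and the coarse setting for (b). The recourse bounds follow from Lemma 4.5 with $B=4\bar k$, and Lemma 5.1.

For the factors, let $T_1,T_2,\dots$ be the vertex disjoint trees of an optimal forest. We construct links for Lemma 4.2.

*Classes with $R_j\le OPT/k$.* Connect the live tokens of each such class by any tree of links, and put these links in $L_0$. There are at most $2k$ of them in all, so their total price is at most $2\,OPT$.

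*The other classes that contain a current pair.* They satisfy $OPT/k<R_j\le K\cdot OPT$, so there are at most $2+\ln k/\ln K$ of them. In each such class, apply Lemma 4.3 to each $T_i$ that contains live tokens of the class. These links have total length at most $2\,OPT$ per class.

To connect the resulting groups of tokens, put in $L_0$ at most one more link for each class $j$ and each tree $T_i$ that contains a pair of class $j$. Such a link has price at most $K^j$, and $K^j\le K\,w(T_i)$. For a fixed tree, these prices sum to at most $2K\,w(T_i)$.

The centers supplied by Lemma 4.3 lie in the optimal forest, and each is used by at most $2k$ links. By Lemmas 4.2 and 5.1, the approximation factor is at most
$$\kappa\Big(1+\ln\frac{2k}\delta+\lambda\Big(2K+6+\frac{2\ln k}{\ln K}\Big)\Big).$$
For (a), take $K=\lceil e^{\lambda/\delta}\rceil$. The coefficient of $\ln k$ is then at most $\kappa(1+2\delta)=1+O(\delta)$. For (b), take $K=2$. For trees, use the coarse setting in Section 4. □

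## 6. Application to Connected Dominating Sets

We now let the graph change. It has $n$ fixed vertices with weights in $[1,W]$, and each update inserts or deletes an edge. The maximum degree never exceeds $\Delta\ge2$. We maintain a set $X$ that meets each component of $G$ in a connected dominating set of that component. Let $OPT$ be the least weight of such a set. Here we count the vertices that enter or leave $X$.

**Theorem 6.1:** For every fixed $\epsilon>0$, such a set can be maintained deterministically, in polynomial time per update, with weight at most $((2+\epsilon)\ln\Delta+O_\epsilon(1))\,OPT$. Over $m$ updates, starting from any graph, it undergoes $O_\epsilon((n+m)\log^2(\Delta W))$ changes.

We run two copies of the local search of Section 3, in the fine setting. Put $\eta=\delta^3$, so that $\lambda\eta\le\delta$.

**First layer.** The multigraph $H_1$ has a separate bundle of parallel links for each vertex $u$. The bundle has one link for each $v$ that equals $u$ or is adjacent to it. This link has center $v$, length $0$ and price $w(v)$. A state picks one link from each bundle, and we call its center $\mathrm{dom}(u)$. The set $Z$ of these centers is a dominating set. If the edge from $u$ to $\mathrm{dom}(u)$ is deleted, we first replace the link of $u$ by the single link with center $u$.

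**Second layer.** The nodes of $H_2$ are obtained from $G$ by contracting all edges $\{u,\mathrm{dom}(u)\}$. Each ordered pair $(u,v)$ of adjacent vertices gives an *ordinary* link with *foot* $u$, center $v$ and length $w(u)$. If $u$ is *marked*, the pair also gives a *discounted* link with the same foot and center, and length $\eta w(u)$. The price of a link is its length plus the weight of its center.

A vertex is marked when it enters $Z$. It is unmarked as soon as it lies outside $Z$ and is the foot of fewer than $1/\eta$ discounted links of the state. At that moment, those links are replaced by the parallel ordinary links, as single links.

An edge update, or a change of one value $\mathrm{dom}(u)$, amounts to $O(1)$ operations that insert, delete, contract or uncontract an edge. After each operation we restore a spanning forest of $H_2$, by removing at most one link and adding at most one ordinary single link.

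After each update we make moves in the first layer until it is stable. We then make moves and unmark vertices in the second layer until neither is possible. The set $X$ consists of $Z$ together with the feet and centers of the links in the second state.

*Proof:* (Of Theorem 6.1) The edges $\{u,\mathrm{dom}(u)\}$ and the links of the second state form a subgraph that connects each component of $G$. A vertex outside $X$ is a leaf of this subgraph, attached to a vertex of $Z$. Hence $X$ is feasible.

Let $X^*$ be an optimal set. In the first layer, assign each vertex to a vertex of $X^*$ that dominates it. These links span $H_1$, and each center has at most $\Delta+1$ of them. For any spanning set $L$ of links, $r_\sigma(L)$ is the number of links of the state with level greater than $\sigma$. So Lemma 3.3(b) and (1) give
$$w(Z)\le\kappa\Big(1+\ln\frac{\Delta+1}\delta\Big)OPT.$$

In the second layer, take a rooted spanning tree of each component of $G[X^*]$. Use the ordinary link from each child (as foot) to its parent. For each $z\in Z\setminus X^*$, use a discounted link from $z$ to a neighbor in $X^*$. Every node of $H_2$ contains a vertex of $Z$, so these links span $H_2$. Their centers lie in $X^*$, each has at most $\Delta$ links, and their total length is at most $OPT+\eta w(Z)$. The second state therefore costs at most
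$$\kappa\Big(\big(1+\ln\tfrac\Delta\delta+\lambda\big)OPT+\delta\,w(Z)\Big).$$

This cost pays for every center, and for the foot of every ordinary link. A foot of a discounted link either lies in $Z$, or is the foot of at least $1/\eta$ such links, whose lengths pay for it. Thus $w(X)$ is at most $w(Z)$ plus this cost, which gives the stated factor.

We turn to the recourse. A spider has at most $\Delta+1$ links, and the radii tried in Lemma 3.2 are at most $W/\delta$. So all levels lie in $[1/(\Delta+1),\ W/\delta]$. Let $\Lambda=\ln((\Delta+1)W/\delta)$. In either layer, $\Psi\ge-n\Lambda$. Adding a single link, or removing any link, raises $\Psi$ by at most $\Lambda$. Consequently, if a layer undergoes $J$ additions and removals outside moves, including those that build its first state, then its moves add $O((n+J)\Lambda/\gamma)$ links.

In the first layer $J=O(n+m)$, so there are $O((n+m)\Lambda/\gamma)$ changes of $\mathrm{dom}$. Each causes $O(1)$ repairs in the second layer. It also causes at most one marking, and hence at most one later unmarking, which changes $O(1/\eta)$ links. So the second layer has $J=O((n+m)\Lambda/(\gamma\eta))$, and $O_\epsilon((n+m)\Lambda^2)$ changes in all. Each change of a link moves at most two vertices into or out of $X$. The running time follows from the same bounds on $\Psi$. □

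## A. Lower Bound on the Recourse

**Theorem A.1:** Let $k\ge3$ and $\beta\ge2$. There is a node weighted graph with the following property. Every deterministic algorithm that keeps a Steiner tree within a factor $\beta\ln k$ of the optimum has amortized recourse at least $\ln k/(160\ln\beta)$ on some sequence of $k$ insertions. This holds whatever its running time. For constant $\beta$, the graph has $k^{O(\log k)}$ vertices.

The same bound holds for forests, up to a constant factor, by pairing the first terminal with each later one. Thus the recourse in Theorem 5.2(b) is optimal up to a constant factor. So is its dependence on $\bar k$ in Theorems 4.1 and 5.2(a).

The following lemma adapts the binomial bound of Bentley and Saxe [1]. All intervals are intervals of integers.

**Lemma A.2:** Consider a family of intervals such that each time in $[a,b]$ lies in at most $\alpha$ of them. Call $i\in[a,b]$ *good* if $[i,b]$ is covered by at most $h$ intervals of the family, each starting at time $i$ or later. Then at most $\binom{\alpha+h}h-1$ times are good.

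*Proof:* We use induction on $\alpha+h$. If $\alpha=0$ or $h=0$, no time is good. Discard the intervals that start before $a$. If no remaining interval contains $b$, no time is good. Otherwise, among those that contain $b$, let $I$ have the earliest start $c$.

Let $i<c$ be good. Its cover includes an interval that contains $b$, and this interval misses $[i,c-1]$. So $i$ is good for $[a,c-1]$ with $h-1$ in place of $h$.

Let $i>c$ be good. Its cover does not use $I$, and $I$ contains all of $[c+1,b]$. So $i$ is good for $[c+1,b]$ in the family without $I$, with $\alpha-1$ in place of $\alpha$.

Counting $c$ as well, the number of good times is at most
$$\binom{\alpha+h-1}{h-1}-1+\binom{\alpha+h-1}{h}-1+1=\binom{\alpha+h}h-1 .\qquad□$$

*Proof:* (Of Theorem A.1) Let $\alpha=\lfloor\beta\ln k\rfloor$. The graph has $\alpha k+1$ *hubs* of weight 1. For each set $A$ of $\alpha$ hubs and each $i\le k$, it has a *point* $(A,i)$ of weight 0, adjacent to exactly the hubs outside $A$. Any two points have a common neighbor, and so do any two hubs. Hence a segment contains at most two hubs, and at most four edges.

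At time $i$ the adversary inserts the terminal $x_i=(A_i,i)$, where $A_i$ contains all the hubs of the solution at time $i-1$. Some hub lies outside every $A_i$, so $OPT\le1$ throughout. The solution therefore never has more than $\alpha$ hubs, and the adversary can always continue.

A *stay* is a maximal time interval during which a given hub is in the solution. Each time lies in at most $\alpha$ stays. For $2\le i\le t\le k$, the solution at time $t$ has an edge from $x_i$ to some hub. This hub was absent at time $i-1$, so its current stay began at time $i$ or later. The stays used by $x_i$ in this way cover $[i,k]$. Each of them requires a separate insertion of an edge at $x_i$.

Let $h_0=\ln k/(20\ln\beta)$ and $h=\lfloor h_0\rfloor$. The function $x\mapsto(e(1+\alpha/x))^x$ is increasing, so
$$\binom{\alpha+h}h\le\big(e(1+20\beta\ln\beta)\big)^{h_0}\le\beta^{7h_0}=k^{7/20}\le\frac k2 .$$
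By Lemma A.2 applied to $[2,k]$, at least $k/2$ terminals use at least $h+1$ stays each. So at least $(h+1)k/2$ edges are inserted. This takes at least $(h+1)k/8\ge h_0k/8$ segments. □
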